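# The worst-case stability index in average Markov control processes under ergodicity and Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

A policy that is average optimal for an approximate noise law is applied to the original control process. We assume bounded costs, Dobrushin's ergodicity condition with coefficient $\lambda\ge 1/2$, and Lipschitz conditions that cover the approximating transition law. For every pair of noise laws we find the largest possible loss, up to absolute constant factors: it is the Dudley distance between the laws of $\lceil 1/(1-\lambda)\rceil$ consecutive noise terms. The worst case is taken over all models with normalized constants, which may contain additional noise of known law. Suppose instead that only the original transition law is Lipschitz in total variation. Then the order is the same for laws within Hellinger distance $\sqrt{1-\lambda}$. For mutually singular laws it is multiplied by $1/(1-\lambda)$ and truncated at one.

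*Keywords:* Markov control processes, average cost, stability index, probability metrics, lower bounds

*Classification:* 90C40, 93E20

## 1. SETTING OF THE PROBLEM

Consider an original and an approximating control process on a Borel space $(X,\rho)$:

$$x_t=F(x_{t-1},a_t,\xi_t,\zeta_t),\qquad t\ge1,\tag{1.1}$$

$$\widetilde x_t=F(\widetilde x_{t-1},\widetilde a_t,\widetilde\xi_t,\zeta_t),\qquad t\ge1.\tag{1.2}$$

The actions available at $x$ form a nonempty compact subset $A(x)$ of a Borel space $(A,d)$. The Borel set $\mathbb K$ of admissible pairs $k=(x,a)$ carries the metric $\nu=\max\{\rho,d\}$. The map $F$ and the cost $c:\mathbb K\to[-b,b]$ are measurable.

The sequences $\{\xi_t\}$ and $\{\widetilde\xi_t\}$ are i.i.d. in a Borel space $(S,r)$, with laws $\mu$ and $\widetilde\mu$. The independent i.i.d. sequence $\{\zeta_t\}$ is the part of the noise whose law is known, and it may be absent. By a *model* we mean all these data except $\mu$ and $\widetilde\mu$.

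Let $p(\cdot|k)$ be the transition law of (1.1), and let $J(f)$ be the long-run expected average cost of a stationary policy $f$. For bounded measurable $u$ put

$$Pu(k)=\int u(y)\,p(dy|k),\qquad Tu(x)=\min_{a\in A(x)}\{c(x,a)+Pu(x,a)\},$$

and $\|u\|_{sp}=\sup u-\inf u$. A tilde marks the same objects for (1.2). The following facts are standard [7, Chapter 3].

**Proposition 1.** Under Assumptions 2.1 and 2.2 below, $\|Tu-Tv\|_{sp}\le\lambda\|u-v\|_{sp}$. The optimal average cost $J_*$ does not depend on the initial state, and the equation

$$J_*+h=Th\tag{1.3}$$

has a bounded measurable solution $h$, unique up to an additive constant. A measurable minimizer $f_*$ in (1.3) exists, and $J(f_*)=J_*$. Each stationary policy $f$ has a unique invariant law, and $J(f)$ is the mean cost under it. The same holds for (1.2).

Let $\widetilde f_*$ be any measurable minimizer in the optimality equation of (1.2). The *stability index* is

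$$\Delta=J(\widetilde f_*)-J_*.$$

Gordienko [5] estimated $\Delta$ under a minorization condition, and [6] bounds it by the Kantorovich distance under drift conditions. Martínez Sánchez and Zaitseva [10] used Dobrushin's condition to prove

$$\Delta\le K\,\ell\pi(\mu,\widetilde\mu),\qquad K=O\big((1-\lambda)^{-2}\big),\tag{1.4}$$

where $\ell\pi$ is the Lévy–Prokhorov metric. Robustness under weak convergence is studied in [8]. Zhou, Song and Yüksel [14] bound the loss by the Kantorovich distance multiplied by Lipschitz constants of the relative value functions. For uncontrolled chains see the survey [12].

These metric bounds multiply a distance between one-step laws by a constant. They leave open which distance actually governs $\Delta$. Our aim is to identify that distance by proving matching upper and lower bounds for each pair $\mu,\widetilde\mu$.

The answer is an ordinary weak distance between noise paths whose length is one relaxation time. Independence of the noise terms matters here, since for general processes such distances do not control optimal values [11]. The answer also gives new rates. For a shift of exponential noise by $\varepsilon$, the worst loss has order $\min\{1,\varepsilon(1-\lambda)^{-2/3}\}$.

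The upper bounds build on a known idea: the conditional variances of a value function have a small sum along a trajectory. It is used in [1], and together with the Hellinger distance in [4, 13]. Theorem 1(c) is related to the tensorization problem for total variation studied in [9].

## 2. ASSUMPTIONS AND THE RESULTS

We write $\|\cdot\|$ for the total variation norm, so that singular laws are at distance 2, and $\kappa$ for the Kantorovich distance.

**Assumption 2.1.** (*Ergodicity*) For some $\lambda\in[1/2,1)$ and all $k,k'\in\mathbb K$,

$$\|p(\cdot|k)-p(\cdot|k')\|\le2\lambda,\qquad\|\widetilde p(\cdot|k)-\widetilde p(\cdot|k')\|\le2\lambda.$$

**Assumption 2.2.** (*Lipschitz and continuity conditions*) For all values of the arguments:

(a) the Hausdorff distance between $A(x)$ and $A(x')$ is at most $L_0\rho(x,x')$;

(b) $|c(k)-c(k')|\le L_1\nu(k,k')$;

(c) $\rho(F(k,s,\zeta),F(k,s',\zeta))\le L_*r(s,s')$;

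(d) $Pu(x,\cdot)$ and $\widetilde Pu(x,\cdot)$ are continuous for bounded measurable $u$.

We add one of three conditions on the transition laws:

- **(R0)** $\|p(\cdot|k)-p(\cdot|k')\|\le L\nu(k,k')$.
- **(R1)** $\|\widetilde p(\cdot|k)-\widetilde p(\cdot|k')\|\le L\nu(k,k')$.
- **(R2)** $A(x)\equiv A$ and $\kappa(\widetilde p(\cdot|x,a),\widetilde p(\cdot|x',a))\le\lambda\rho(x,x')$.

With (R0) these are the hypotheses of [10]. Condition (R1) is the same requirement for the approximating process, and (R2) is a contraction condition of the type used in [14].

Set

$$\tau=\frac1{1-\lambda},\qquad n=\lceil\tau\rceil,\qquad M=2b+L_*(1+L_0)(L_1+bL),$$

where one may take $L=0$ under (R2). Write $\eta(\varphi)=\int\varphi\,d\eta$ and $\overline\mu=(\mu+\widetilde\mu)/2$.

The *Dudley distance between noise paths* is

$$\partial_n=\sup\Big\{\widetilde\mu^{\otimes n}(\Phi)-\mu^{\otimes n}(\Phi):\ |\Phi|\le1,\ \ |\Phi(s)-\Phi(s')|\le\sum_{t=1}^nr(s_t,s_t')\Big\}.$$

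It will be evaluated through the one-step quantity

$$W_\tau=\sup\big\{\widetilde\mu(\varphi)-\mu(\varphi):\ |\varphi|\le\tau,\ \ \operatorname{Lip}\varphi\le\tau,\ \ \overline\mu(\varphi^2)\le\tau\big\}.\tag{2.1}$$

We call the functions in (2.1) *admissible*, and put $w=\min\{1,W_\tau\}$.

Let $H^2=\int(\sqrt{d\mu}-\sqrt{d\widetilde\mu})^2\le2$ be the squared Hellinger distance. Strassen's coupling theorem [3, Section 11.6] and the Cauchy–Schwarz inequality give, respectively,

$$W_\tau\le\tau\partial_1\le3\tau\,\ell\pi(\mu,\widetilde\mu),\qquad W_\tau\le2\sqrt\tau\,H.\tag{2.2}$$

A model is *normalized* if it satisfies Assumptions 2.1 and 2.2 with $b=L_0=L_*=1$ and $L_1=2$. For such models, (R0) and (R1) are understood with $L=2$.

**Theorem 1.** Let $\mu,\widetilde\mu$ be any laws on $S$, and let $\lambda\in[1/2,1)$.

(a) Under Assumptions 2.1, 2.2 and either (R1) or (R2),
$$\Delta\le M\min\{1,\,22\,W_\tau\}.$$

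(b) There is a normalized model satisfying both (R0) and (R1), and another satisfying (R2), in which $\Delta\ge w/600$. In these models every stationary policy loses at least $w/600$ under one of the two laws.

(c) $w/10\le\partial_n\le24\,w$.

**Theorem 2.** (a) Under Assumptions 2.1, 2.2 and (R0),

$$\Delta\le M\min\big\{1,\ (32+650\,\tau H^2)\,W_\tau\big\}.$$

(b) For every mutually singular pair $\mu,\widetilde\mu$ and every $\lambda\in[1/2,1)$, there is a normalized model satisfying (R0) in which $\Delta\ge\min\{1,\tau W_\tau\}/1500$.

Let $\Delta^*_i$ be the supremum of $\Delta$ over the normalized models satisfying (R$i$), with $\mu,\widetilde\mu,\lambda$ fixed. Unless stated otherwise, $\asymp$ denotes equality up to absolute constant factors. The two theorems give the following.

**Corollary 1.** For all $\mu,\widetilde\mu$ and $\lambda\in[1/2,1)$,

$$\Delta_1^*\asymp\Delta_2^*\asymp\partial_n\asymp\min\{1,W_\tau\}.$$

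Moreover, $\Delta_0^*\asymp\partial_n$ if $\tau H^2\le1$, and $\Delta_0^*\asymp\min\{1,\tau\partial_n\}$ if $\mu\perp\widetilde\mu$.

For the remaining pairs we do not determine $\Delta_0^*$. It lies between the bounds of Theorems 1(b) and 2(a).

**Remark 1.** By (2.2), Theorem 2(a) implies (1.4). For two point masses at distance $\varepsilon\le\tau^{-2}$ we have $\ell\pi=\varepsilon$ and $W_\tau=\tau\varepsilon$. Hence the order $(1-\lambda)^{-2}$ in (1.4) cannot be improved under (R0). Under (R1) or (R2) the optimal order is $(1-\lambda)^{-1}$.

**Remark 2.** The lower bounds use the known noise $\zeta$. It can be chosen in a separable metric space so that $F$ is Lipschitz in $(\xi,\zeta)$ for the sum metric (see Section 4.4). The (R0) models then belong literally to the class of [10], with noise $(\xi,\zeta)$. Adjoining a common independent coordinate changes none of $W_\tau$, $H$ and $\ell\pi$.

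**Remark 3.** Discounting with factor $\lambda$ is equivalent to restarting at the initial state with probability $1-\lambda$; see (4.8). The statements about (R0) and (R1) therefore also hold for $1-\lambda$ times the discounted stability index, with no ergodicity assumption.

## 3. SOME EXAMPLES

**Example 1.** (*Gaussian noise*) Let $\mu=\mathcal N(0,1)$ and $\widetilde\mu=\mathcal N(\varepsilon,1)$, with $0<\varepsilon\le1$. Then $H\le\varepsilon/2$, so $W_\tau\le\varepsilon\sqrt\tau$. The admissible function $\sqrt\tau\sin s$ gives $W_\tau\ge\varepsilon\sqrt\tau/2$. Considering the cases $\tau\varepsilon^2\le1$ and $\tau\varepsilon^2>1$ separately, we obtain

$$\Delta_i^*\asymp\min\{1,\varepsilon\sqrt\tau\},\qquad i=0,1,2.$$

For this noise, which appears in Example 1 of [10], the right side of (1.4) has order $\varepsilon\tau^2$.

**Example 2.** (*Shifted gamma noise*) Let $\xi$ have density $g(s)=s^{\alpha-1}e^{-s}/\Gamma(\alpha)$ on $S=[0,\infty)$, where $0<\alpha<2$. Let $\widetilde\xi=\xi+\varepsilon$ with $\varepsilon>0$. With constants depending only on $\alpha$,

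$$\Delta_1^*\asymp\Delta_2^*\asymp\min\big\{1,\ \varepsilon\,\tau^{2/(2+\alpha)}\big\}.\tag{3.1}$$

The same holds for $\Delta_0^*$ once $\varepsilon$ is so small that $\tau H^2\le1$. Thus every exponent strictly between $1/2$ and $1$ occurs.

To prove (3.1), define $\delta<1$ by $\tau\delta^{2+\alpha}=1$. The function $\varphi(s)=-\tau(\delta-s)_+$ is admissible, because $\widetilde\mu(\varphi^2)\le\mu(\varphi^2)\le2\tau/\Gamma(\alpha+3)\le\tau$. Hence

$$W_\tau\ge\tau\min\{\varepsilon,\delta/2\}\,\mu([0,\delta/2])\ge C^{-1}\min\{1,\varepsilon\delta^{-2}\}.$$

For the converse we may assume $\varepsilon\le\delta^2$. Let $\psi$ equal 0 up to $2\delta$, equal 1 from $3\delta$, and be linear in between. For admissible $\varphi$, split $\int[\varphi(s+\varepsilon)-\varphi(s)]g(s)\,ds$ according to $g=(1-\psi)g+\psi g$.

The first part is at most $C\tau\varepsilon\delta^\alpha=C\varepsilon\delta^{-2}$. The second equals $\int\varphi(s)[(\psi g)(s-\varepsilon)-(\psi g)(s)]\,ds$. The bracket vanishes for $s\le2\delta$, and elsewhere its modulus is at most $C\varepsilon(1+1/s)g(s)$. By the Cauchy–Schwarz inequality, this part is at most $C\varepsilon\sqrt\tau\,\delta^{\alpha/2-1}=C\varepsilon\delta^{-2}$. This proves (3.1).

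For exponential noise and $\varepsilon=1/\tau$, the Prokhorov, Kantorovich and total variation distances multiplied by $\tau$ are all of order one, and so is $\sqrt\tau H$. Yet $\Delta_1^*\asymp\tau^{-1/3}$.

**Example 3.** (*Empirical laws*) Let $\mu$ have a bounded density on $[0,1]^m$, $m\ge3$, and let $\widetilde\mu$ be the empirical law of $N$ independent observations. Constants here depend on $m$ and on the density bound.

Points at distance at least $C^{-1}N^{-1/m}$ from the sample carry at least half of $\mu$. The admissible function $-\min\{\sqrt\tau,\ \tau\operatorname{dist}(s,\text{sample})\}$ therefore gives

$$W_\tau\ge\tfrac12\min\{\sqrt\tau,\ C^{-1}\tau N^{-1/m}\}.$$

Also $E\partial_1\le CN^{-1/m}$ by [2], and $\mu\perp\widetilde\mu$. Consequently,

$$E\Delta_1^*\asymp\min\{1,\tau N^{-1/m}\},\qquad E\Delta_0^*\asymp\min\{1,\tau^2N^{-1/m}\}.$$

The worst model depends on the sample, so these are the rates for guarantees that hold for all models simultaneously.

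## 4. THE PROOFS OF THE THEOREMS

Write $W=W_\tau$. Since $\tau\ge2$, we have $\tau\le n\le3\tau/2$.

### 4.1. Two lemmas

**Lemma 1.** Suppose $W\le1/2$, $|\varphi|\le\tau$ and $\operatorname{Lip}\varphi\le\tau$. Then, for either $\eta\in\{\mu,\widetilde\mu\}$,

$$|\widetilde\mu(\varphi)-\mu(\varphi)|\le2W\big(1+\eta(\varphi^2)/\tau\big).$$

*Proof.* Put $D=1+\overline\mu(\varphi^2)/\tau$. The functions $\pm\varphi/D$ and $\pm\varphi^2/(2\tau D)$ are admissible. The first pair gives $|\widetilde\mu(\varphi)-\mu(\varphi)|\le WD$. The second gives $|\eta(\varphi^2)-\overline\mu(\varphi^2)|\le\tau WD$, so that $1+\eta(\varphi^2)/\tau\ge(1-W)D\ge D/2$. ∎

The next lemma turns a solution of one optimality equation into approximate sub- and supersolutions of the other.

**Lemma 2.** Suppose $W\le1/8$ and $|c-J_*|\le1$. Let $h$ solve (1.3), with $0\le h\le\tau$ and with $s\mapsto h(F(k,s,\zeta))$ being $\tau$-Lipschitz for all $k,\zeta$. Put $h_\pm=h\pm4Wh^2/\tau$. Then

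$$c(k)+\widetilde Ph_+(k)\ge h_+(x)+J_*-12W\quad\text{for all }k=(x,a),\tag{4.1}$$

$$c(k)+\widetilde Ph_-(k)\le h_-(x)+J_*+10W\quad\text{for }k=(x,f_*(x)).\tag{4.2}$$

The statement remains true with the two processes interchanged.

*Proof.* Fix $k$ and put

$$\varphi(s)=Eh(F(k,s,\zeta))-h(x),\qquad V=\int(h(y)-h(x))^2\,\widetilde p(dy|k).$$

Jensen's inequality gives $\widetilde\mu(\varphi^2)\le V$. By Lemma 1, the number $e=(\widetilde P-P)h(k)$ satisfies $|e|\le2W(1+V/\tau)$.

Let

$$\gamma(k)=c(k)+Ph(k)-h(x)-J_*.\tag{4.3}$$

This is nonnegative and vanishes at $a=f_*(x)$. Expanding $h(y)^2$ around $h(x)$ yields

$$\widetilde Ph_\pm(k)-h_\pm(x)=\Big(1\pm\frac{8Wh(x)}\tau\Big)\big(\gamma(k)+J_*-c(k)+e\big)\pm\frac{4WV}\tau.$$

Note that $0\le8Wh/\tau\le8W\le1$. With the plus sign, the right side is at least

$$J_*-c-8W-2|e|+4WV/\tau\ \ge\ J_*-c-12W.$$

With the minus sign and $\gamma(k)=0$, it is at most

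$$J_*-c+8W+|e|-4WV/\tau\ \le\ J_*-c+10W.$$

The last assertion follows because $W$ is symmetric in $\mu,\widetilde\mu$. ∎

### 4.2. The upper bounds

By Proposition 1, $\|h\|_{sp}\le\|Th-T0\|_{sp}+\|T0\|_{sp}\le\lambda\|h\|_{sp}+2b$. Thus $\|h\|_{sp}\le2b\tau$, and likewise for $\widetilde h$.

Under (R0), the function $c+Ph$ is $(L_1+bL\tau)$-Lipschitz on $\mathbb K$. Minimizing over $a$ and using Assumption 2.2(a), we get

$$\operatorname{Lip}h\le(1+L_0)(L_1+bL)\tau.$$

Under (R1) the same bound holds for $\widetilde h$. Under (R2), $\operatorname{Lip}\widetilde Tu\le L_1+\lambda\operatorname{Lip}u$. Since $\widetilde T^j0\to\widetilde h$ in span, this gives $\operatorname{Lip}\widetilde h\le L_1\tau$.

Divide the cost by $M$ and choose $\inf h=\inf\widetilde h=0$. Then $\Delta\le1$, so both upper bounds are trivial when $W>1/8$. Assume $W\le1/8$. Lemma 2 now applies to $h$ under (R0), and to $\widetilde h$ under (R1) or (R2).

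*Proof of Theorem 1(a).* Apply Lemma 2 with the processes interchanged. Integrate (4.2) against the invariant law of (1.1) under $\widetilde f_*$, and (4.1) against its invariant law under $f_*$. This gives

$$J(\widetilde f_*)\le\widetilde J_*+10W,\qquad J_*\ge\widetilde J_*-12W.$$

Hence $\Delta\le22W$. ∎

*Proof of Theorem 2(a).* We first estimate $U=\|\widetilde h-h\|_{sp}$. By Lemma 2,

$$\widetilde Th_+\ge h_++J_*-12W,\qquad\widetilde Th_-\le h_-+J_*+10W.$$

The operator $\widetilde T$ is monotone and commutes with adding constants, and $0\le h_+-h=h-h_-\le4\tau W$. Therefore, for every $j\ge1$,

$$-(12j+4\tau)W\le\widetilde T^jh-h-jJ_*\le(10j+4\tau)W.$$

Dividing by $j$ and letting $j\to\infty$ gives $\widetilde J_*-J_*\le10W$. Taking $j=n$ gives $\|\widetilde T^nh-h\|_{sp}\le41\tau W$. Also $\|\widetilde T^nh-\widetilde h\|_{sp}\le\lambda^nU\le\exp(-1)\,U$. Thus

$$U\le65\,\tau W.\tag{4.4}$$

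Let $u$ be $\widetilde h-h$, shifted to take values in $[0,U]$. In the rest of the proof all functions of $k$ are evaluated at $(x,\widetilde f_*(x))$, and $\pi$ is the invariant law of (1.1) under $\widetilde f_*$. By (4.3) and the optimality equation of (1.2),

$$\gamma+Pu-u=\widetilde J_*-J_*+(P-\widetilde P)h+(P-\widetilde P)u\le Z,$$

where $Z=10W+|(P-\widetilde P)h|+|(P-\widetilde P)u|$. In particular,

$$\Delta=\pi(\gamma)\le\pi(Z),\qquad Pu-u\le Z.$$

For bounded $v$ put $\sigma_v^2(x)=\int(v(y)-v(x))^2\,p(dy|x,\widetilde f_*(x))$. Invariance of $\pi$ and the inequality $h-Ph\le c-J_*\le1$ give

$$\pi(\sigma_h^2)=2\pi\big(h(h-Ph)\big)\le2\tau,$$

$$\pi(\sigma_u^2)=2\pi\big((U-u)(Pu-u)\big)\le2U\pi(Z).$$

The first estimate and Lemma 1 with $\eta=\mu$ yield $\pi\big(|(P-\widetilde P)h|\big)\le6W$.

If $g,\widetilde g$ are densities of $\mu,\widetilde\mu$ with respect to $\overline\mu$, then

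$$|g-\widetilde g|\le2\sqrt g\,\big|\sqrt g-\sqrt{\widetilde g}\big|+\big(\sqrt g-\sqrt{\widetilde g}\big)^2.$$

Multiply by $|Eu(F(k,s,\zeta))-u(x)|$, which is at most $U$, and integrate. This gives $|(P-\widetilde P)u|\le2H\sigma_u+UH^2$. Altogether,

$$\pi(Z)\le16W+2H\sqrt{2U\pi(Z)}+UH^2\le16W+\tfrac12\pi(Z)+5UH^2.$$

So $\Delta\le32W+10UH^2$, and (4.4) completes the proof. ∎

### 4.3. The distance between noise paths

If $w=0$, then $\mu=\widetilde\mu$ and nothing remains to be proved. Assume $w>0$.

**Lemma 3.** There is a 1-Lipschitz function $\theta:S\to\mathbb R$ such that $\beta=\mu(e^{i\theta})$ and $\widetilde\beta=\widetilde\mu(e^{i\theta})$ satisfy

$$|1-\beta|\le\frac1{5\tau},\qquad|1-\widetilde\beta|\le\frac1{5\tau},\qquad|\beta-\widetilde\beta|\ge\frac w{8\tau}.$$

*Proof.* By scaling, choose an admissible $\varphi$ with $\widetilde\mu(\varphi)-\mu(\varphi)=w/2$. Put

$$\theta=\arcsin\frac{\varphi-\overline\mu(\varphi)}{4\tau}.$$

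The argument has modulus at most $1/2$ and Lipschitz constant at most $1/4$, so $\operatorname{Lip}\theta\le1$. We have $\operatorname{Im}\widetilde\beta=-\operatorname{Im}\beta=w/(16\tau)$. For either law $\eta$, the inequality $\eta\le2\overline\mu$ gives $\eta(1-\cos\theta)\le\eta(\sin^2\theta)\le1/(8\tau)$. The three estimates follow. ∎

*Proof of Theorem 1(c).* Each product $\beta^j\widetilde\beta^{\,n-1-j}$ is within $(n-1)/(5\tau)\le1/5$ of 1. Hence

$$|\widetilde\beta^n-\beta^n|\ge\tfrac45\,n\,|\widetilde\beta-\beta|\ge w/10.$$

The function $\Phi=\cos(\theta(s_1)+\dots+\theta(s_n)-y)$, for a suitable constant $y$, shows that $\partial_n\ge w/10$.

Conversely, suppose first that $W_n\le1/8$. For $\Phi$ as in the definition of $\partial_n$, set

$$h_t(s_1,\dots,s_t)=\frac n2\Big(1+\int\Phi(s_1,\dots,s_t,\cdot)\,d\mu^{\otimes(n-t)}\Big)\in[0,n].$$

As a function of $s_t$, the difference $\varphi=h_t-h_{t-1}$ has $\mu(\varphi)=0$ and satisfies the hypotheses of Lemma 1 with $n$ in place of $\tau$. Under $\widetilde\mu^{\otimes n}$, the conditional mean increment of $h_t-4W_nh_t^2/n$ is therefore

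$$\Big(1-\frac{8W_nh_{t-1}}n\Big)\widetilde\mu(\varphi)-\frac{4W_n}n\,\widetilde\mu(\varphi^2)\le2W_n.$$

Summing over $t$ gives $\widetilde\mu^{\otimes n}(h_n)-h_0\le6nW_n$, so $\partial_n\le12W_n$.

Since always $\partial_n\le2$, we have $\partial_n\le16\min\{1,W_n\}$ in all cases. Scaling in (2.1) gives $W_n\le(n/\tau)W\le3W/2$, whence $\partial_n\le24w$. ∎

### 4.4. The lower bounds

All three models are built from a random walk with steps $\theta(\xi_t)$ on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. Write $|\cdot|$ for arc distance. Put

$$\omega=\frac1\tau\sum_{t\ge0}\lambda^t\beta^{t+1}=\frac{\beta}{\tau(1-\lambda\beta)},$$

and define $\widetilde\omega$ in the same way from $\widetilde\beta$. Both have modulus at most 1. By Lemma 3, $|1-\lambda\beta|$ and $|1-\lambda\widetilde\beta|$ are at most $6/(5\tau)$. Thus

$$\Lambda:=\frac{|\omega-\widetilde\omega|}4=\frac{|\beta-\widetilde\beta|}{4\tau\,|1-\lambda\beta|\,|1-\lambda\widetilde\beta|}\ge\frac w{48}.\tag{4.5}$$

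With $y_0=\arg(\omega-\widetilde\omega)$, define

$$v(y)=\tfrac12\operatorname{Re}\Big[e^{-iy_0}\Big(e^{iy}-\frac{\omega+\widetilde\omega}2\Big)\Big],$$

$$R_\eta(y)=\sum_{t\ge0}\lambda^t\,Ev\big(y+\theta(s_1)+\dots+\theta(s_t)\big),$$

where the $s_j$ are i.i.d. with law $\eta$. We have $|v|\le1$ and $|v(y)-v(y')|\le\min\{1,|y-y'|\}$. Hence

$$|R_\eta|\le\tau,\qquad|R_\eta(y)-R_\eta(y')|\le\tau\min\{1,|y-y'|\}.\tag{4.6}$$

The choice of $v$ gives

$$\mu(R_\mu\circ\theta)=\tau\Lambda,\qquad\widetilde\mu(R_{\widetilde\mu}\circ\theta)=-\tau\Lambda.\tag{4.7}$$

So the walk looks profitable under $\widetilde\mu$ and is costly under $\mu$.

In each model we describe *basic dynamics* and a state $x^0$. At every step the actual process restarts at $x^0$ with probability $1-\lambda$, and otherwise follows the basic dynamics. This ensures Assumption 2.1.

Let $Q_f$ be the basic kernel under a stationary policy $f$. The invariant law of the actual process is $(1-\lambda)\sum_t\lambda^tQ_f^t(x^0,\cdot)$. Therefore

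$$J(f)=(1-\lambda)V_f(x^0),\tag{4.8}$$

where $V_f$ is the $\lambda$-discounted cost of the basic dynamics. The optimal discounted cost solves (1.3), so the average and discounted optimality equations have the same minimizers.

All coin tosses are part of $\zeta$. A coin of any bias $j\in[0,1]$ is obtained by reading the binary digit of $j$ at a random position, which equals $l$ with probability $2^{-l}$. Give the positions the discrete metric. Our state spaces have diameter at most 1, so $F$ is Lipschitz in these variables, as stated in Remark 2.

*Proof of Theorem 1(b) for (R2).* Let $X=\mathbb T\cup\{x^0\}$, with $\rho(y,y')=\min\{1,|y-y'|\}$ and $\rho(x^0,y)=1$. There are two actions, *wait* and *enter*, with the discrete metric. At $x^0$ both are free; *wait* stays at $x^0$ and *enter* moves to $\theta(\xi)$. At $y\in\mathbb T$ both cost $v(y)$ and move to $y+\theta(\xi)$.

The model is normalized. Using the same noise and the same restart coin from two states proves (R2).

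By (4.7) and (4.8), waiting has average cost 0. Entering has average cost $\lambda\Lambda$ under $\mu$ and $-\lambda\Lambda$ under $\widetilde\mu$. So $\Delta=\lambda\Lambda\ge w/96$, and each choice at $x^0$ loses this amount under one of the laws. ∎

*Proof of Theorem 1(b) for (R0) and (R1).* The preceding walk need not be Lipschitz in total variation. We therefore let the controller make each step on a finite grid, and penalize deviations from the step prescribed by the noise.

Let $G\subset\mathbb T$ be the subgroup of order $N$, where $N$ is so large that $5\pi\tau^2/N\le\tau\Lambda/2$. Put

$$X=(G\cup\{o,\dagger\})\times S,\qquad x^0=(o,z_0),$$

with $z_0\in S$ fixed. The distance between $(y,z)$ and $(y',z')$ is 1 if $y\ne y'$, and $\min\{1,r(z,z')\}$ otherwise. The finite action space has the discrete metric. With $z^+=\xi$, the basic dynamics are as follows.

- At $(o,z)$ there are two free actions: *wait* moves to $x^0$, and *enter* moves to $(0,z^+)$.
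- At $(y,z)$ with $y\in G$, an action $a\in G$ costs $v(y+a)$. With probability $j=\min\{1,|a-\theta(z)|\}$ the next state is $(\dagger,z_0)$. Otherwise it is $(y+a,z^+)$.
- At $(\dagger,z)$ the only action costs 3 and moves to $(\dagger,z_0)$.

Costs and action sets do not depend on $z$. The transition law depends on $z$ only through $j$, which is 1-Lipschitz for $\rho$. The next state is 1-Lipschitz in $\xi$. Hence, after the costs are divided by 3, the model is normalized and satisfies (R0) and (R1). We compute with the undivided costs.

Suppose $z^+$ has law $\eta$. Consider the trial function equal to $R_\eta(y+\theta(z))$ on $G\times S$ and to the exact value $3\tau$ on $\{\dagger\}\times S$. Since $R_\eta(y)=v(y)+\lambda ER_\eta(y+\theta(z^+))$, the one-step discounted value of an action $a$ is

$$R_\eta(y+a)+\lambda j\,\big[3\tau-ER_\eta(y+a+\theta(z^+))\big].$$

By (4.6), the first term differs from $R_\eta(y+\theta(z))$ by at most $\tau j$, and the second lies in $[\tau j,4\tau j]$. Some action has $j\le\pi/N$. So the discounted Bellman operator increases the trial function by an amount in $[0,5\pi\tau/N]$. Iterating, we find that the optimal discounted cost $V_\eta$ satisfies

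$$0\le V_\eta(y,z)-R_\eta(y+\theta(z))\le5\pi\tau^2/N\le\tau\Lambda/2.$$

By (4.7), the discounted cost of entering and then acting optimally is

$$\text{at least }\lambda\tau\Lambda\ \text{ if }\eta=\mu,\qquad\text{at most }-\lambda\tau\Lambda/2\ \text{ if }\eta=\widetilde\mu.\tag{4.9}$$

Waiting forever costs 0. By (4.8), a stationary policy that enters at $x^0$ loses at least $\lambda\Lambda$ under $\mu$. One that waits loses at least $\lambda\Lambda/2$ under $\widetilde\mu$, so $\widetilde f_*$ enters. After division by 3, both losses are at least $\Lambda/12\ge w/576$. ∎

*Proof of Theorem 2(b).* Choose a Borel set $B$ with $\mu(B)=0$ and $\widetilde\mu(B)=1$, and take $z_0\notin B$. Include in $\zeta$ an independent variable $\xi'$ that has law $\mu$ in both processes. Make two changes to the last model.

- At a state with second coordinate $z$, put $z^+=\xi$ if $z\in B$, and $z^+=\xi'$ otherwise.
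- At $(o,z)$ add an action *pay*, which costs $q=\min\{1,\tau\Lambda/10\}$ and moves to $(o,\xi)$.

The next state is still 1-Lipschitz in each of $\xi,\xi'$. In the original process $z^+$ has law $\mu$ whatever $z$ is. So, after division of the costs by 3, the model is normalized and satisfies (R0).

Now consider the basic dynamics of the approximating process. A walk entered from $z\in B$ stays in $G\times B$ until it reaches $\dagger$, and is driven by $\widetilde\mu$. A walk entered from $z\notin B$ stays in $G\times(S\setminus B)$ until then, and is driven by $\mu$. By (4.9), entering has value at most $-\lambda\tau\Lambda/2$ in the first case and positive value in the second.

Paying leads almost surely to $\{o\}\times B$. Its value is therefore at most

$$q-\lambda^2\tau\Lambda/2\le q-\tau\Lambda/8<0.$$

The optimal value $V^0$ is the same at all states $(o,z)$ with $z\notin B$, and we have just shown that $V^0<0$. At these states waiting has value $\lambda V^0>V^0$, and entering has positive value. Hence $\widetilde f_*$ pays at every such state.

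In the original process $\xi\notin B$ almost surely. Started at $x^0$ and controlled by $\widetilde f_*$, it never leaves $\{o\}\times(S\setminus B)$ and pays at every step. Thus $J(\widetilde f_*)=q$, while waiting shows that $J_*\le0$. Dividing the costs by 3 and using (4.5), we obtain

$$\Delta\ge\frac q3\ge\frac{\min\{1,\tau W\}}{1440}.\qquad∎$$
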